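# A Randomized Bootstrap Band for the Entire ROC Curve with Superpolynomial Coverage Accuracy under All Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately a confidence band for the ROC curve of a given score can be calibrated. Published guarantees for bootstrap bands are polynomial in the sample size and require smooth densities. From two independent i.i.d. samples, the smaller of size $n$, we construct a randomized band for the entire curve whose coverage differs from the nominal level by $O(2^{-n^{1/64}})$, uniformly over all pairs of score distributions. To first order, it is the Hausdorff neighbourhood of the empirical curve with the radius an oracle would choose. In contrast, no interval of expected length $O(n^{-1/2})$ for a single point of the curve has uniformly vanishing coverage error, even over densities bounded between $1/2$ and $2$. The results are asymptotic, and the constants are not suited to practical sample sizes.

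## 1 Introduction

The ROC curve describes how well a score separates two populations, and a confidence band describes how much of the empirical curve can be trusted. The Gaussian limit of the empirical curve involves a ratio of unknown densities [13], so bands are usually calibrated by resampling. Campbell [6] proposed bootstrap bands of fixed width. Macskassy, Provost and Rosset [14] evaluated them empirically, and Horváth, Horváth and Zhou [12] justified smoothed bootstrap bands.

The closest work is that of Bertail, Clémençon and Vayatis [3]. Under smoothness assumptions, they obtain an approximation error of about $n^{-2/5}$ for the smoothed bootstrap of the whole curve. Following Hall, Hyndman and Fan [9], they note that studentization gives $n^{-2/3}$ at a single point. They leave two questions open: whether higher-order accuracy is possible for bands, and how to justify bands in the Hausdorff distance. Some regularity might seem indispensable for either. Without absolute continuity of the curve, the fluctuation process does not converge in distribution even in $L^1$ [1].

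We show that no regularity is needed, and that there is no polynomial limit to the accuracy of a band. Theorem 1 gives a randomized band whose coverage error is smaller than every power of $n$, uniformly over all distributions, and whose Hausdorff radius is that of an oracle to first order. Theorem 3 shows that at a single point even a uniformly vanishing error is impossible with root-$n$ length. In this sense the whole curve is easier to handle than any one of its interior points.

The construction smooths the *edges of the band* and leaves the data unsmoothed. The edges are made ragged at a scale much finer than $n^{-1/2}$. Coverage then becomes a smooth function of the unknown curve, and it barely changes when a long piece of that curve is translated. These two properties allow it to be estimated with almost no bias.

Several ingredients are borrowed. They are bootstrap calibration [2], extrapolation in the sample size [18, 4], the smooth maximum [8] and its Poisson representation [15], and stochastic approximation [17]. Our expansion is related to those for smooth functionals of empirical measures [7]. The new point is a locality estimate for the coverage functional, without which the expansion would give nothing.

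Section 2 fixes the setting. Section 3 presents the algorithm and the theorems, and Section 4 discusses the mechanism and its limits. All proofs are in the Appendix.

## 2 Background

### 2.1 Setting and notation

We observe two independent i.i.d. samples of real scores: $n_-$ negatives with cdf $H$ and $n_+$ positives with cdf $G$. Throughout, $n=\min(n_-,n_+)$. A sample of i.i.d. labelled observations reduces to this model by conditioning on the labels. The scoring function is fixed, or learned from other data.

**True ROC curves.** Nothing is assumed about $G$ and $H$. Ties are broken by independent uniform marks. After this and an increasing transformation, we may suppose that $(G+H)/2$ is uniform on $[0,1]$. The ROC curve is the path
$$\Gamma=\{(1-H(z),\,1-G(z)):\ z\in[0,1]\}.$$
This is the usual curve, completed by line segments at jumps and ties. Where it is a graph, we write $\mathrm{ROC}(\alpha)$ for its ordinate at $\alpha$.

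**Empirical ROC curves.** The empirical curve $\widehat\Gamma$ reads the observations by decreasing score. It moves right by $1/n_-$ at each negative and up by $1/n_+$ at each positive. A sample in which one class is empty is assigned the diagonal.

**The Hausdorff distance.** By a *curve* we mean any continuous nondecreasing path from $(0,0)$ to $(1,1)$. In the coordinates $u=(x+y)/2$ and $v=(y-x)/2$, a curve is the graph of a 1-Lipschitz function $v(u)$ on $[0,1]$. If $\Gamma$ and $\Gamma'$ have functions $v$ and $v'$, put
$$d(\Gamma',\Gamma)=\max_u|v(u)-v'(u)|.$$
Since $\max(|x|,|y|)=|u|+|v|$, this is their Hausdorff distance for the maximum norm of the plane. It is also their Lévy distance. The *tube* $\mathcal T(r)$ is the set of points of the unit square within distance $r$ of $\widehat\Gamma$. It is empty if $r<0$.

### 2.2 Oracle radius and coverage error

Let $Q(\tau)$ be the $\tau$-quantile of $d(\widehat\Gamma,\Gamma)$. An oracle who knew this law would report $\mathcal T(Q(1-\epsilon))$.

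The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [16] states that the empirical cdf of $k$ observations deviates uniformly by more than $x$ with probability at most $2e^{-2kx^2}$. Hence
$$Q(\tau)\le\sqrt{\log(4/(1-\tau))/(2n)}.\tag{1}$$

As in [10, 5], we judge a band $\mathcal B$ by the worst-case value of $|\mathbb P(\Gamma\subset\mathcal B)-(1-\epsilon)|$. This criterion needs a constraint on the band, since returning the empty set with probability $\epsilon$ and the whole square otherwise has zero error. We require agreement with the oracle tube to first order.

## 3 Calibrating a band with ragged edges

Fix a small $\rho>0$. Given a centre $\Gamma'$ and a radius $r\in\mathbb R$, draw independent Poisson processes $\mathcal N^+$ and $\mathcal N^-$ of points $(u,y)\in[0,1]\times\mathbb R$, with intensities
$$\frac1{2\rho}\int_0^1\frac{\exp\{(\pm(y-v'(u'))-r)/\rho\}}{\cosh^2((u-u')/\rho)}\,du'.$$
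The *ragged band* $\mathcal R(\Gamma',r)$ is the part of the square between the two staircases
$$\underline v(u)=\sup_{\mathcal N^-}\,(y_i-|u-u_i|),\qquad \overline v(u)=\inf_{\mathcal N^+}\,(y_i+|u-u_i|).$$
A curve lies in this band exactly when no point of $\mathcal N^+$ is below it and no point of $\mathcal N^-$ is above it. Therefore, for fixed curves,
$$\mathbb P\big(\Gamma\subset\mathcal R(\Gamma',r)\big)=\exp\{-e^{-r/\rho}S(\Gamma',\Gamma)\},\tag{2}$$
where
$$S(\Gamma',\Gamma)=\int_0^1\!\!\int_0^1\frac{\cosh((v(u)-v'(u'))/\rho)}{\cosh^2((u-u')/\rho)}\,du\,du'.$$

### 3.1 The algorithm

Set
$$K=\lceil n^{1/64}\rceil,\quad \rho=K^{-2}n^{-1/2},\quad \eta=1/K,\quad m=nK^{-10},\quad J=100K^5,\quad \nu_\pm=(1-K^{-3})n_\pm,$$
and let $\beta_l=2(-1)^{l-1}\binom{2K}{K-l}\big/\binom{2K}{K}$ for $1\le l\le K$. A band at level $1-\epsilon$ is built in four steps.

1. **Split.** Take a main sample with $\mathrm{Poisson}(\nu_\pm)$ observations from the two classes, and call its curve $\widehat\Gamma_0$. From the remaining data take disjoint subsamples indexed by $0\le i\le K$, $1\le j\le J$ and $1\le l\le K$, each with $\mathrm{Poisson}(m/l^2)$ observations per class. All sizes are independent. If the data run out, return the whole square.

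2. **Resample.** In subsample $(i,j,l)$, repeat each observation of class $\pm$ an independent $\mathrm{Poisson}(\nu_\pm l^2/m)$ number of times. Let $\Gamma_{ijl}$ and $\Gamma^*_{ijl}$ be the curves before and after resampling. Put
$$\widehat F_i(r)=\frac1J\sum_{j=1}^J\sum_{l=1}^K\beta_l\exp\{-e^{-r/\rho}S(\Gamma^*_{ijl},\Gamma_{ijl})\}.$$

3. **Calibrate.** Let $r_\pm$ be the smallest solutions of $\widehat F_0(r_\pm)=1-\epsilon\pm\eta$. For $1\le i\le K$, let $e_i^\pm$ be $\widehat F_i(r_\pm)-\widehat F_0(r_\pm)$, clipped to $[-\eta/2,\eta/2]$. Starting from $\pi_0=1/2$, compute
$$\pi_i=\frac12-\frac{\pi_{i-1}e_i^++(1-\pi_{i-1})e_i^-}{2\eta}\in[1/4,3/4].$$

4. **Output.** Take $\hat r=r_+$ with probability $\pi_K$, and $\hat r=r_-$ otherwise. Return $\mathcal B_n=\mathcal R(\widehat\Gamma_0,\hat r)$.

**Remark 1** (ON THE WEIGHTS) *A difference of order $2K$ annihilates polynomials of lower degree. Applying it to $l\mapsto P(l^2)$ gives*
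$$\sum_{l=1}^K\beta_lP(l^2)=P(0)\quad\text{if }\deg P<K,\qquad\text{and}\qquad\sum_l|\beta_l|\le2K.\tag{3}$$
*In particular, the continuous function $\widehat F_0$ has limits $0$ and $1$ at $-\infty$ and $+\infty$. So $r_\pm$ exist once $\eta<\min(\epsilon,1-\epsilon)$.*

**Remark 2** (ON THE RESAMPLING) *The algorithm uses ranks only and estimates no density. Each subsample is resampled once, so the theorems below already include all Monte Carlo error.*

### 3.2 Asymptotic analysis

Probabilities refer to both the data and the randomization.

**Theorem 1** (COVERAGE AND WIDTH) *There is an absolute constant $C$, and for each $\epsilon\in(0,1)$ an integer $n_0$, such that the following holds for all distributions $G,H$ and all sample sizes with $n=\min(n_-,n_+)\ge n_0$.*

*(i) The coverage satisfies*
$$\big|\mathbb P(\Gamma\subset\mathcal B_n)-(1-\epsilon)\big|\le C\,2^{-n^{1/64}}.$$

*(ii) With probability at least $1-C\,2^{-n^{1/64}}$,*
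$$\mathcal T\Big(Q(1-\epsilon-2\eta)-\frac{C\eta}{\sqrt n}\Big)\subset\mathcal B_n\subset\mathcal T\Big(Q(1-\epsilon+2\eta)+\frac{C\eta}{\sqrt n}\Big),\qquad\text{where }\eta\le n^{-1/64}.$$

By (1), the smallest tube containing $\mathcal B_n$ has expected radius $O(n^{-1/2})$, uniformly in $G$ and $H$. The theorem covers unbounded slopes, kinks, singular curves, discrete scores and unbalanced classes.

The main work is to show that Step 2 estimates
$$F(r)=\mathbb P\big(\Gamma\subset\mathcal R(\widehat\Gamma_0,r)\big)$$
almost without bias. Here and in the proofs, both samples are extended to infinite sequences, so that Step 1 never fails. Section A.4 accounts for this change.

**Theorem 2** (BIAS OF THE EXTRAPOLATED BOOTSTRAP) *If $n$ exceeds an absolute constant, then for all $G,H$ and all $r\in\mathbb R$,*
$$|\mathbb E\widehat F_i(r)-F(r)|\le e^{-K}.$$

Nothing similar is possible at one point. Let $\mathcal S$ be the class of pairs $(G,H)$ with $C^\infty$ densities on $[0,1]$ taking values in $[1/2,2]$. No common bound on the derivatives of the densities is imposed. Write $|I|$ for the Lebesgue measure of $I$.

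**Theorem 3** (NO POINTWISE ANALOGUE) *Fix $\alpha,\epsilon\in(0,1)$ and let $n_-=n_+=n$. If possibly randomized confidence sets $I_n\subset\mathbb R$ satisfy*
$$\sup_{\mathcal S}\big|\mathbb P(\mathrm{ROC}(\alpha)\in I_n)-(1-\epsilon)\big|\to0,$$
*then $\sup_{\mathcal S}\sqrt n\,\mathbb E|I_n|\to\infty$.*

On $\mathcal S$ the slope of the curve is at most $4$, so the vertical sections of $\mathcal B_n$ have expected length $O(n^{-1/2})$. Theorems 1 and 3 thus concern the same scale of width.

## 4 Discussion

We first explain the contrast informally, ignoring powers of $K$. The ranks reveal the local shape of the curve, but they locate that shape only to within $n^{-1/2}$. The value at a prescribed false positive rate depends on which part of an oscillation falls there. This cannot be learned, and Theorem 3 exploits it. The distance between two curves is unchanged when both are translated, so a band does not need this information.

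**Why extrapolation works.** Replace the true curve by the curve of a subsample of size $1/t$, and expand the coverage in $t$. Each power of $t$ brings up to two derivatives, each of size $\sqrt n$. This suggests a series in $nt$, which is useless because $t\ge1/n$. However, inserting a short step in the true curve also inserts it, on average, in the empirical curve. Their relative position changes only near the insertion. Averaging over its location gains a factor $n^{-1/2}$, and the series is in fact in $\sqrt n\,t$.

**Limits of the result.** The exponent $1/64$ is not optimized and $n_0$ is enormous. We make no claim about practical sample sizes. The guarantee concerns coverage averaged over the randomization. It gives higher-order accuracy for bands, but it does not give the Edgeworth expansion of the studentized supremum suggested in [3]. When the classes are perfectly separated, $\widehat\Gamma=\Gamma$, and non-coverage comes from the randomization alone. We do not know whether a band of radius $O(n^{-1/2})$ can have coverage exactly $1-\epsilon$ for all distributions.

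## Appendix: Proofs

In A.1–A.4, $c$ and $C$ denote positive absolute constants, and $n$ is large. We often use that $K/\log n\to\infty$.

### A.1 The smooth distance and the edges

Put $\Delta=v-v'$, which is 2-Lipschitz. Since $v'$ is 1-Lipschitz, the integrand $k(u,u')$ of $S$ satisfies
$$e^{-3|u-u'|/\rho}\cosh(\Delta(u)/\rho)\le k(u,u')\le4e^{-|u-u'|/\rho}\cosh(\Delta(u)/\rho).\tag{4}$$
Integrating, and writing $d=d(\Gamma',\Gamma)$, we get
$$S\ge c\rho\int_0^1\cosh(\Delta(z)/\rho)\,dz,\qquad c\rho^2e^{d/\rho}\le S\le e^{d/\rho}.\tag{5}$$

**Lemma 1.** *For any $\Gamma'$ and $r$, with probability at least $1-Ce^{-K}$, both $|\overline v-v'-r|$ and $|\underline v-v'+r|$ are at most $2K\rho$ on $[0,1]$.*

*Proof.* The expected number of points of $\mathcal N^+$ below $v'+r-K\rho$ is at most $Ce^{-K}$. If there are none, then $\overline v\ge v'+r-K\rho$ by the Lipschitz property.

Cover $[0,1]$ by at most $2/\rho$ subintervals of length $\rho$. Over each, the expected number of points below $v'+r+K\rho$ is at least $c\rho^2e^K\ge K+\log(2/\rho)$. With probability at least $1-e^{-K}$ every subinterval has such a point, and then $\overline v\le v'+r+(K+2)\rho$. The lower edge is symmetric. ∎

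### A.2 Locality of derivatives

Fix an even integer $L$. Odd indices belong to the negative class and even indices to the positive class. The *totals* of $p\in\mathbb R_+^L$ are its sums over the two classes. If both are positive, $p$ defines a staircase $\Gamma_p$. Its $j$th step is horizontal for odd $j$ and vertical for even $j$, with length $p_j$ divided by the total of its class.

Parametrize $\Gamma_p$ by $\gamma_p(\sigma)$, $\sigma\in[0,L]$, traversing step $j$ linearly for $\sigma\in[j-1,j]$. Each Cartesian coordinate of $\gamma_p(\sigma)$ is a ratio $A/P$, where $P$ is a total and $A$ is an interpolated partial sum within that class. Let $\|\cdot\|_*$ denote the largest absolute partial sum within either class. For totals in $[1/2,3/2]$,
$$d(\Gamma_q,\Gamma_p)\le\sup_\sigma|\gamma_q(\sigma)-\gamma_p(\sigma)|_\infty\le C\|q-p\|_*.\tag{6}$$

Set $w=K^7n^{-1/2}$. Fix a reference vector $p^0$ with both totals equal to $1$ and all entries at most $w$. Let $u_j$ be the $u$-coordinate of $\gamma_{p^0}(j)$, so that $p^0_j=2(u_j-u_{j-1})$. We use the following notation.

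- A pair $(q,p)$ is *typical* if $\|q-p^0\|_*\le w$ and $\|p-p^0\|_*\le w$.
- $S(q,p)=S(\Gamma_q,\Gamma_p)$, and $\mu_{q,p}$ is the probability measure on $[0,1]$ with density proportional to $\cosh(\Delta/\rho)$ for these two curves.
- $\partial_j=\partial/\partial q_j$ and $D_j=\partial/\partial q_j+\partial/\partial p_j$.
- For a finite list $\mathbf z$ of points of $[0,1]$, $\chi_j(\mathbf z)=1$ if some entry of $\mathbf z$ is within $C_1w$ of $u_j$, and $\chi_j(\mathbf z)=w$ otherwise. Here $C_1$ is a large absolute constant.

Products over the factors of an operator are taken with multiplicity.

**Lemma 2.** *Let $\mathcal L$ be a product of $N$ operators of the types $\partial_j$ and $D_j$, where $1\le N\le4K$. If the totals of $q$ and $p$ lie in $[1/2,3/2]$, then*
$$|\mathcal LS|\le(CN/\rho)^NS.$$
*If $(q,p)$ is typical, the right side may be multiplied by $\int\prod_{D_j\in\mathcal L}\chi_j(z)\,\mu_{q,p}(dz)$.*

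*Proof.* Write $S$ as an integral over $(\sigma,\sigma')\in[0,L]^2$. Let $u$ and $u'$ be the $u$-coordinates of $\gamma_p(\sigma)$ and $\gamma_q(\sigma')$. The integrand is $k(u,u')/4$ times the lengths of step $\lceil\sigma\rceil$ of $\Gamma_p$ and step $\lceil\sigma'\rceil$ of $\Gamma_q$.

Fix $(\sigma,\sigma')$. Perturb $(q,p)$ by complex amounts $\zeta_1,\dots,\zeta_N$ in the $N$ directions of $\mathcal L$. Applying $\mathcal L$ means differentiating once in each $\zeta_a$ at zero.

*General bound.* Let $|\zeta_a|\le c\rho/N$ for all $a$, with $c$ small. The arguments of the two hyperbolic cosines in $k$ then move by at most $1$. For real $x$ and complex $|\zeta|\le1$, the ratio $|\cosh(x+\zeta)|/\cosh x$ is bounded above and away from zero. So the integrand is analytic on this polydisc, with modulus at most
$$C\,k(u,u')\,\big(p_{\lceil\sigma\rceil}+\rho N_{\lceil\sigma\rceil}/N\big)\big(q_{\lceil\sigma'\rceil}+\rho N_{\lceil\sigma'\rceil}/N\big).\tag{7}$$
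Here $N_j$ counts the factors of $\mathcal L$ with index $j$. By Cauchy's inequality, the derivative is at most $(CN/\rho)^N$ times (7).

*Gain from distant indices.* Suppose that $(q,p)$ is typical and $|u-u'|\le w$. Call a factor $D_j$ *distant* if $|u_j-u|>(C_1-1)w$. By (6), both $u_{\lceil\sigma\rceil}$ and $u_{\lceil\sigma'\rceil}$ are within $Cw$ of $u$. For $C_1$ large, a distant index is therefore smaller than both $\lceil\sigma\rceil$ and $\lceil\sigma'\rceil$, or larger than both.

Each coordinate of $\gamma_p(\sigma)-\gamma_q(\sigma')$ has the form $A/P-A'/P'$. We have $|A-A'|+|P-P'|\le Cw$, by typicality and because $\gamma_{p^0}(\sigma)$ and $\gamma_{p^0}(\sigma')$ are within $Cw$ of each other. The distant variables add the same amount $a$ to both numerators and the same amount $b$ to both denominators. The gradient of
$$(a,b)\mapsto\frac{A+a}{P+b}-\frac{A'+a}{P'+b}$$
is $O(w)$ for complex $|a|,|b|\le1/4$.

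The distant variables may thus be given the larger radius $c\rho/(wN)$, which is at most $c/N$. The arguments of the hyperbolic cosines still move by at most $1$. Distant variables enter the two step lengths only through the denominators, so (7) remains valid. Cauchy's inequality gains the factor
$$g(u)=w^{\text{number of distant factors}}.$$

*Integration.* Let $\mathsf m$ be the image of $(p_{\lceil\sigma\rceil}+\rho N_{\lceil\sigma\rceil}/N)\,d\sigma$ under $\sigma\mapsto u$, and define $\mathsf m'$ likewise from $q$. Each is the sum of a measure with bounded density and a measure of mass $\rho$. So each gives mass at most $C\rho$ to any interval of length $\rho$. In the typical case, (4) yields
$$|\mathcal LS|\le\Big(\frac{CN}\rho\Big)^N\iint\cosh\frac{\Delta(u)}\rho\;e^{-|u-u'|/\rho}\big[g(u)+\mathbb I\{|u-u'|>w\}\big]\,\mathsf m'(du')\,\mathsf m(du).$$
Since $e^{-w/\rho}=e^{-K^9}\le w^{4K}\le g(u)$, the double integral is at most
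$$C\rho\int\cosh(\Delta(u)/\rho)\,g(u)\,\mathsf m(du).$$
For $|z-u|\le\rho$ we have $\cosh(\Delta(u)/\rho)\le e^2\cosh(\Delta(z)/\rho)$ and $g(u)\le\prod_{D_j\in\mathcal L}\chi_j(z)$. Averaging over these $z$ and using Fubini's theorem bounds the last display by
$$C\rho\int_0^1\cosh(\Delta(z)/\rho)\prod_{D_j\in\mathcal L}\chi_j(z)\,dz.$$
The first inequality of (5) finishes the typical case. In general, the same computation applies with $g$ and $\chi_j$ replaced by $1$. ∎

Take a smooth $\phi_0:\mathbb R\to[0,1]$ that equals $1$ on $[3/4,5/4]$, vanishes outside $[1/2,3/2]$, and satisfies $|\phi_0^{(k)}|\le(CK)^k$ for $k\le4K$. One is obtained by convolving an indicator with $4K$ smooth bumps of width $c/K$. Let $\phi(q,p)$ be the product of its values at the four totals. Define
$$\Theta(q,p)=\phi(q,p)\exp\{-\lambda S(q,p)\},\qquad\lambda=e^{-r/\rho}.$$

**Lemma 3.** *Let $\Xi=C_2K^3/\rho$, with $C_2$ a large absolute constant. For $\mathcal L$ as in Lemma 2 and every $\lambda>0$, we have $|\mathcal L\Theta|\le\Xi^N$ everywhere. At typical pairs,*
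$$|\mathcal L\Theta|\le\Xi^N\int\prod_{D_j\in\mathcal L}\chi_j(\mathbf z)\,\mu_{q,p}^{\otimes N}(d\mathbf z).$$

*Proof.* The product and chain rules give at most $(N+1)^N$ terms of the form
$$(\mathcal L_0\phi)\,e^{-\lambda S}\prod_{b=1}^l(-\lambda\mathcal L_bS),\qquad l\le N,$$
where $\mathcal L_0,\dots,\mathcal L_l$ partition the factors of $\mathcal L$. Apply Lemma 2 to each $\mathcal L_bS$, with its own variable $z_b$, and use $(\lambda S)^le^{-\lambda S}\le N^N$. Each derivative of $\phi$ costs $CK$, which is at most $(CK/\rho)\chi_j$ because $\chi_j\ge w\ge\rho$. ∎

### A.3 Proof of Theorem 2

**Step 1: reduction to staircases.** Cut the score range $[0,1]$ into $L/2$ equal cells. Within each cell, rank all negatives ahead of all positives. The true curve becomes a staircase $\Gamma_{p^0}$, where $p^0$ has totals $1$ and entries at most $4/L$.

Let $L\to\infty$ with the sample sizes fixed. This staircase converges to $\Gamma$ in $d$, and $S$ is continuous for $d$. The probability that two sampled observations share a cell tends to zero. Hence $F(r)$ and $\mathbb E\widehat F_i(r)$ are the limits of their staircase versions. It suffices to treat $p^0$ as in A.2, with bounds independent of $L$.

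Let $\Pi_tp$ have independent coordinates $t\cdot\mathrm{Poisson}(p_j/t)$, and put $\Pi_0p=p$. Let $\Pi^*p$ have independent coordinates $\mathrm{Poisson}(\nu_jp_j)/\nu_j$, where $\nu_j=\nu_\pm$ according to the class of $j$. Put $\nu=\min(\nu_-,\nu_+)\ge n/2$.

With $p=\Pi_tp^0$ and $q=\Pi^*p$, the pair $(\Gamma_q,\Gamma_p)$ has the law of $(\Gamma^*_{ijl},\Gamma_{ijl})$ when $t=l^2/m$. It has the law of $(\widehat\Gamma_0,\Gamma)$ when $t=0$. All these values of $t$ are at most $T=K^{12}/n$.

Let $\mathcal G$ be the event that $\|p-p^0\|_*$ and $\|q-p^0\|_*$ are both at most $w/2$. The maximal form of Bernstein's inequality, applied to $p-p^0$ and then conditionally to $q-p$, gives
$$\mathbb P(\mathcal G^c)\le Ce^{-cw^2/T}=Ce^{-cK^2}\qquad(0\le t\le T).\tag{8}$$
Define
$$\Lambda(p)=\mathbb E\,\Theta(\Pi^*p,p),\qquad B(t)=\mathbb E\,\Lambda(\Pi_tp^0).$$
Since $\phi=1$ on $\mathcal G$, (2), (3) and (8) imply
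$$|\mathbb E\widehat F_i(r)-F(r)|\le\Big|\sum_l\beta_lB(l^2/m)-B(0)\Big|+CKe^{-cK^2}.\tag{9}$$

**Step 2: two differentiation formulas.** Let $\mathbf e_j$ be the $j$th basis vector. If $X$ is Poisson with mean $a$, then $\frac d{da}\mathbb Ef(X)=\mathbb E[f(X+1)-f(X)]$. Together with Taylor's formula, this gives
$$\frac{\partial\Lambda}{\partial p_j}(p)=\mathbb E(\mathcal D_j\Theta)(\Pi^*p,p),\qquad \mathcal D_j\Theta=D_j\Theta+\frac1{\nu_j}\int_0^1(1-\theta)\,\partial_j^2\Theta\Big(q+\frac{\theta\mathbf e_j}{\nu_j},p\Big)d\theta.\tag{10}$$
This formula can be iterated. By Lemma 3, $\Lambda$ has bounded derivatives up to order $2K$.

Using also $\mathbb E[Xf(X)]=a\,\mathbb Ef(X+1)$, we get, for $t>0$ and bounded $f$ with two bounded continuous derivatives,
$$\begin{aligned}\frac d{dt}\mathbb Ef(\Pi_tp^0)&=\sum_jp_j^0\,\mathbb E\Big[\frac1t\frac{\partial f}{\partial p_j}(\Pi_tp^0+t\mathbf e_j)-\frac{f(\Pi_tp^0+t\mathbf e_j)-f(\Pi_tp^0)}{t^2}\Big]\\&=\sum_jp^0_j\int_0^1\theta\;\mathbb E\frac{\partial^2f}{\partial p_j^2}(\Pi_tp^0+\theta t\mathbf e_j)\,d\theta.\end{aligned}$$
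Each further derivative in $t$ does one of two things. It introduces a new summation index with two derivatives, or it acts on an existing shift and raises the order at that index by one. By induction, $B^{(K)}(t)$ is a sum of at most $K!$ terms of the form
$$\int_{[0,1]^l}\omega(\theta)\sum_{j_1,\dots,j_l}p^0_{j_1}\cdots p^0_{j_l}\;\mathbb E\,\frac{\partial^M\Lambda}{\partial p_{j_1}^{k_1}\cdots\partial p_{j_l}^{k_l}}(\Pi_tp^0+b)\,d\theta.\tag{11}$$
Here $1\le l\le K$, $0\le\omega\le1$, every $k_a\ge2$, $M=\sum_ak_a=K+l$, and $b=t\sum_a\theta_a\mathbf e_{j_a}$.

**Step 3: bounding (11).** Fix $0<t\le T$, $\theta$ and the indices. Take $p=\Pi_tp^0$, $q=\Pi^*p$, and an independent $b^*=\Pi^*b$. By (10) and additivity of Poisson variables, the expectation in (11) equals
$$\mathbb E\big(\mathcal D_{j_1}^{k_1}\cdots\mathcal D_{j_l}^{k_l}\Theta\big)(q+b^*,\,p+b).\tag{12}$$
We have $|b|_1\le KT\le\rho/4$ and $\mathbb Ee^{\nu|b^*|_1}\le e^{2\nu|b|_1}$. Hence $\mathbb P(|b^*|_1>\rho)\le e^{-\nu\rho/2}$. By (8), the event $\mathcal G\cap\{|b^*|_1\le\rho\}$ fails with probability at most $w^K$.

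Expand the operator in (12) into $2^M$ terms, choosing one of the two parts of each $\mathcal D_j$. In the bounds of Lemma 3, the second part costs at most $\Xi^2/\nu\le\Xi w$. The integrand of (12) is therefore always at most $(2\Xi)^M$ in absolute value.

On $\mathcal G\cap\{|b^*|_1\le\rho\}$, all derivatives of $\Theta$ are evaluated within $\ell^1$-distance $3\rho$ of $(q,p)$. These points are typical. By (6), their functions $\Delta$ differ from that of $(q,p)$ by $O(\rho)$, so their measures $\mu$ are at most $C\mu_{q,p}$. Since $w\le\chi_j\le1$, Lemma 3 bounds the absolute value of (12) by
$$(C\Xi)^M\Big(\mathbb E\Big[\mathbb I_{\mathcal G}\int\prod_{a=1}^l\chi_{j_a}(\mathbf z)\,\mu_{q,p}^{\otimes2M}(d\mathbf z)\Big]+w^K\Big).$$

Neither $\mathcal G$ nor $\mu_{q,p}$ depends on the indices, so we can sum over them inside the integral. Recall that $p_j^0=2(u_j-u_{j-1})\le w$ and $\sum_jp^0_j=2$. For every list of at most $4K$ points, it follows that
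$$\sum_jp^0_j\,\chi_j(\mathbf z)\le CKw.$$
Thus (11) is at most $(C\Xi)^{K+l}(CKw)^l$ in absolute value. As $\Xi Kw\ge1$ and $l\le K$,
$$\frac{|B^{(K)}(t)|}{K!}\le(C\,\Xi^2Kw)^K\le(CK^{18}\sqrt n)^K\qquad(0<t\le T).$$

**Step 4: extrapolation.** The function $B$ is continuous at $0$, and its $K$th derivative is bounded on $(0,T]$. Taylor's theorem gives a polynomial of degree less than $K$, equal to $B(0)$ at zero, that approximates $B$ on $[0,T]$ to within
$$(CK^{18}\sqrt n\,T)^K=(CK^{30}n^{-1/2})^K\le(Cn^{-1/32})^K.$$
By (3), the right side of (9) is at most $2K(Cn^{-1/32})^K+CKe^{-cK^2}$. This is at most $e^{-K}$ for large $n$. ∎

### A.4 Proof of Theorem 1

The number of observations requested from class $\pm$ is Poisson with mean at most $n_\pm(1-K^{-3}+CK^{-4})$. The data therefore run out with probability at most $2e^{-cn/K^6}\le e^{-K}$. So we may work with the extended samples. The main sample and all subsamples are then independent.

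The function $S\mapsto\exp(-e^{-r/\rho}S)$ is monotone with values in $[0,1]$. Its empirical mean therefore differs from its expectation by at most the uniform distance between the empirical and true cdfs of $S$. For each $i$ and $l$, DKW bounds this distance by $\sqrt{K/J}=1/(10K^2)$, except with probability $2e^{-2K}$. By (3) and Theorem 2, the event
$$\mathcal E_i=\Big\{\sup_r|\widehat F_i(r)-F(r)|\le\eta/4\Big\}$$
has probability at least $1-2Ke^{-2K}$.

*Proof of (i).* Condition on $\widehat F_0$, and suppose that $\mathcal E_0$ holds. The pairs $(e_i^+,e_i^-)$ are then i.i.d. Call their means $\bar e^\pm$. There is no clipping on $\mathcal E_i$, and $|\widehat F_i|\le2K$ always. Theorem 2 therefore gives
$$F(r_\pm)=1-\epsilon\pm\eta+\bar e^\pm+O(e^{-K}).$$

Since $\pi_{i-1}$ is independent of $(e_i^+,e_i^-)$, the conditional means $x_i$ of $\pi_i$ satisfy $x_i=f(x_{i-1})$, where
$$f(x)=\frac12-\frac{x\bar e^++(1-x)\bar e^-}{2\eta}.$$
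This affine map has slope at most $1/2$ in absolute value, so $|x_K-f(x_K)|\le2^{-K}$. The main sample is independent of $\hat r$. The conditional coverage is thus
$$x_KF(r_+)+(1-x_K)F(r_-)=1-\epsilon+2\eta\,(x_K-f(x_K))+O(e^{-K}).$$
Adding $\mathbb P(\mathcal E_0^c)$ to the error proves (i).

*Proof of (ii).* Except with probability $Ce^{-K}$, the main sample omits between $0$ and $2n_\pm K^{-3}$ observations of class $\pm$. Suppose that it omits $k$ negatives. The full and main empirical cdfs of that class differ by $k/n_-$ times the difference between the omitted and main empirical cdfs. By DKW, this is at most $C\sqrt{Kk}/n_-\le C\eta/\sqrt n$, except with probability $Ce^{-K}$. The positives are treated likewise. Hence
$$\mathbb P\big(d(\widehat\Gamma_0,\widehat\Gamma)>C\eta/\sqrt n\big)\le Ce^{-K}.\tag{13}$$

By (5), the probability (2) is at least $1-e^{-K}$ if $d(\Gamma',\Gamma)\le r-K\rho$. It is at most $e^{-K}$ if $d(\Gamma',\Gamma)>r+K\rho$. Note that $K\rho=\eta/\sqrt n$. With $\delta=C\eta/\sqrt n$ for a suitable $C$, (13) gives, for all $r$,
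$$\mathbb P(d(\widehat\Gamma,\Gamma)\le r-\delta)-Ce^{-K}\le F(r)\le\mathbb P(d(\widehat\Gamma,\Gamma)\le r+\delta)+Ce^{-K}.$$
On $\mathcal E_0$ we have $|F(\hat r)-(1-\epsilon)|\le5\eta/4$. It follows that
$$Q(1-\epsilon-2\eta)-\delta\le\hat r\le Q(1-\epsilon+2\eta)+\delta.$$
Lemma 1 and (13) now give both inclusions. ∎

### A.5 Proof of Theorem 3

The proof uses analyticity of power functions, a device familiar from impossibility results such as [11].

Let $e_n\to0$ be the worst-case coverage error. Choose integers $\ell=\ell_n$ such that $h=\sqrt n/\ell$ tends to zero, slowly enough that $e_n\le e^{-1/h^2}$ and $h\ge1/\log n$ for large $n$. Fix a $C^\infty$ function $A$ with $A(0)=A(1)=0$ and $A=1$ near $\alpha$. Under $\mathbb P_{a,b}$, let one minus the score have cdf
$$z+\frac a{\sqrt n}A(z)\quad\text{for negatives},\qquad z+\frac{\sin(2\pi\ell z)}{8\pi\ell}+\frac{a+b}{\sqrt n}A(z)\quad\text{for positives}.$$
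For $|a|,|b|\le\log n$ and large $n$, this pair belongs to $\mathcal S$, and
$$\sqrt n\,(\mathrm{ROC}(\alpha)-\alpha)=b+\frac h{8\pi}\sin(2\pi\ell\alpha-2\pi a/h).\tag{14}$$

Fix $y\in\mathbb R$ and put $\Psi_n(a,b)=\mathbb P_{a,b}(\alpha+y/\sqrt n\in I_n)-(1-\epsilon)$. This is a polynomial in $(a,b)$. For a density $g\ge1/2$ and complex $x$, the Cauchy–Schwarz inequality and $\int A'=0$ give $\int|g+xA'|\le(1+2|x|^2\int A'^2)^{1/2}$. Multiplying over the observations,
$$|\Psi_n(a,b)|\le2e^{C_0(|a|^2+|b|^2)}\qquad(a,b\in\mathbb C),\tag{15}$$
where $C_0$ depends only on $A$. Constants below may depend on $A$ and $y$.

Fix a real $b$ with $|b-y|\le h/(8\pi)$. The right side of (14) equals $y$ on some lattice $a_k=a_0+kh$, $k\in\mathbb Z$. Let $f(a)=\Psi_n(a,b)e^{-2C_0a^2}$. Use the coverage assumption when $|a_k|\le\log n$, and (15) otherwise. This gives $|f(a_k)|\le Ce^{-c/h^2}$ for all $k$.

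By (15), $|f(x+ix')|\le Ce^{-C_0x^2+3C_0x'^2}$. Shifting the contour shows that the Fourier transform of $f$ is bounded by $Ce^{-c\omega^2}$.

Let $\psi$ be a Schwartz function whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. By Poisson summation, $\sum_ke^{i\omega a_k}\psi(a_k/h)=1$ for $|\omega|\le1/h$. The same sum is uniformly bounded for all $\omega$. Fourier inversion then gives
$$\Psi_n(0,b)=f(0)=\sum_kf(a_k)\psi(a_k/h)+O(e^{-c/h^2})=O(e^{-c/h^2}),$$
uniformly for $|b-y|\le h/(8\pi)$.

By (15), each derivative of $\Psi_n(0,\cdot)$ is bounded near $y$, uniformly in $n$. For fixed $j$, its Taylor polynomial of degree $j$ at $y$ is thus $O(h^{j+1})$ on this interval. Rescaling the interval shows that the $j$th derivative at $y$ is $O(h)$, so it tends to zero.

The Taylor series at $y$, evaluated at $0$, is dominated uniformly in $n$ by (15) and Cauchy's inequality. Hence $\Psi_n(0,0)\to0$. This holds for every $y$, and the law $\mathbb P_{0,0}$ does not depend on $y$. Fatou's lemma gives
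$$\sqrt n\,\mathbb E_{0,0}|I_n|=\int_{\mathbb R}\mathbb P_{0,0}(\alpha+y/\sqrt n\in I_n)\,dy\to\infty.\qquad∎$$
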